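\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Sharp perturbation exponents and eigenvalue backward errors\\
for the discrete Gross--Pitaevskii problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the real discrete Gross--Pitaevskii eigenvalue problem with repulsive
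interaction and a symmetric linear part whose off-diagonal entries are
nonpositive. Let $\lambda$ be the ground state eigenvalue and $\gamma$ the
contribution of the nonlinearity to it. We determine exactly how small the
eigenvalue backward error of $\lambda-\Delta$ can be for given $\gamma$ and
$\Delta>0$. As a consequence, a symmetric perturbation of norm $\eps$ of the
linear part that preserves the sign condition moves $\lambda$ by at most
$\eps+\gamma^{1/3}\eps^{2/3}$, whatever the dimension and the spectral gap. The
exponent $2/3$ and the constant in front of this term are optimal. Without the
sign condition on the perturbed matrix, the optimal exponent is still $2/3$ for
a decrease of $\lambda$, but it is $1/2$ for an increase. We also show that the
eigenvalue backward error can be computed to any accuracy in polynomial time at
points below $\lambda$, and that it is NP-hard to approximate just above
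$\lambda$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Backward error analysis is especially simple for a symmetric matrix. The
backward error of an approximate eigenvalue is its distance to the spectrum,
and by Weyl's inequality no eigenvalue moves by more than the norm of a
symmetric perturbation. Neither statement survives when the matrix depends on
the eigenvector. For such problems (NEPv), Lithell, Janssens, Jarlebring,
Meerbergen and Michiels \cite{source} recently found formulas for the condition
numbers and backward errors of eigenpairs, together with symmetric examples
whose eigenvalues are arbitrarily ill-conditioned. They remark that the
backward error of an eigenvalue alone, with no eigenvector supplied, appears to
be intractable \cite[Section~4]{source}.

The purpose of this article is to determine how much of the linear theory can
be recovered for the leading application in \cite{source}, the
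Gross--Pitaevskii equation (GPE). Its discrete form is
\begin{equation}\label{eq:gpe}
  A(x)x=\mu x,\qquad
  A(x)=H+\sum_{i=1}^n\frac{x_i^2}{x\T x}\,b_ie_ie_i\T ,
\end{equation}
where $\mu\in\R$, $x\in\R^n\setminus\{0\}$, $n\ge2$, $H=H\T$, and all $b_i>0$.
The unit eigenvectors are the critical points on the real unit sphere of the
energy
\[
  \En(x)=x\T Hx+\tfrac12q(x),\qquad q(x)=\sum_{i=1}^n b_ix_i^4,
\]
and the global minimizers are called \emph{ground states}.

We assume that the unperturbed $H$ is a \emph{Z-matrix}, that is, $H_{ij}\le0$
for $i\ne j$. This holds for the standard finite difference discretization of
the nonrotating GPE, in any space dimension and with any potential. The ground
states $v$ then share one eigenvalue $\lambda$, the chemical potential, and one
value
\[
  \gamma=q(v)=\lambda-v\T Hv,
\]
which we call the \emph{interaction}. It is the discrete version of
$\beta\int u^4$ for the equation $-\nabla^2u+Vu+\beta u^3=\lambda u$.

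Our main result concerns the eigenvalue backward error $\eta(\mu)$, the least
spectral norm of a symmetric perturbation of $H$ that makes $\mu$ an
eigenvalue. For $\Delta>0$ we prove that
\begin{equation}\label{eq:Phi}
  \eta(\lambda-\Delta)^2\ \ge\ \Phi(\Delta,\gamma):=
  \min_{0\le s\le1}\bigl\{(1-s)(\Delta-\gamma s)^2+s\Delta^2\bigr\},
\end{equation}
and that for every $\Delta$ and $\gamma$ the right hand side is approached by
one-dimensional finite difference problems. Since $\Phi\sim\Delta^3/\gamma$ for
small $\Delta$, the substitute for Weyl's inequality has the exponent $2/3$.
Table~\ref{tab:weyl} lists the resulting worst cases for three classes of
perturbations. We also settle the question of tractability for this problem
class. For $\mu\le\lambda$, the number $\eta(\mu)^2$ is the value of an
explicit convex program. For every fixed $p$, it is NP-hard to approximate
$\eta(\mu)$ within any factor for $\lambda\le\mu\le\lambda+n^{-p}\gamma$.

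\begin{table}[ht]
\centering
\caption{Largest change of the ground state eigenvalue when a Z-matrix $H$ is
replaced by $H+E$, with $E$ symmetric and $\norm{E}\le\eps$. The supremum is
over problems of all sizes with interaction $\gamma$, and is given to leading
order as $\eps/\gamma\to0$.}
\label{tab:weyl}
\medskip
\begin{tabular}{lcc}
\toprule
perturbation & decrease & increase\\ \midrule
$E$ diagonal & $\eps$ & $\eps$\\
$H+E$ a Z-matrix & $(\gamma\eps^2)^{1/3}$ & $(\gamma\eps^2)^{1/3}$\\
no restriction & $(\gamma\eps^2)^{1/3}$ &
  between $(\gamma\eps/6)^{1/2}$ and $2(\gamma\eps)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Apart from \cite{source}, whose sensitivity results are of first order, the
closest perturbation theory is that of Cai, Jia and Bai \cite{cai}; see also
\cite{truhar}. They bound eigenvector errors under finite perturbations for a
much wider class of NEPv, but require the spectral gap of $A(v)$ to exceed a
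Lipschitz constant of the nonlinearity. The error analyses for the GPE in
\cite{cances,dusson,xie} treat sufficiently accurate approximations of a fixed
problem. In contrast, \eqref{eq:Phi} requires no gap and no closeness of
eigenvectors, and the nonlinearity may have any strength. Its qualitative
content, that no eigenvalue lies below $\lambda$, is known
\cite[Lemma~3.7]{huang}.

On the computational side, it is well known that the energy is convex in the
variables $x_i^2$ for $x\ge0$ \cite{lieb,huang}. We apply this substitution to
a part of the residual. Deciding whether a given number is an eigenvalue of a
general tensor is NP-hard \cite{hillar}. So is minimizing $\En$ when $H$ has no
sign structure \cite{hu}, and from that line of work we borrow the use of a
quartic term to enforce entries $\pm1$. Our hard instances are Z-matrices, for
which minimizing $\En$ is a convex problem.

Section~\ref{sec:prelims} collects known facts about ground states.
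Section~\ref{sec:cond} contains the perturbation bounds, and
Section~\ref{sec:back} treats the eigenvalue backward error. The examples that
establish optimality are constructed in Section~\ref{sec:examples}, and
Section~\ref{sec:conc} lists what remains open.

\emph{Notation.} We write $\norm{\cdot}$ for the Euclidean and the spectral
norm. Inequalities, powers, square roots, absolute values and positive parts
$x_+$ of vectors are taken entrywise, and $x\circ y$ is the entrywise product.
The vector of ones is $\one$, and
$T_n=\operatorname{tridiag}(-1,2,-1)\in\R^{n\times n}$. For all $x\in\R^n$ we
put
\[
  r(\mu,x)=(H-\mu I)x+b\circ x^3 ,
\]
which is the residual of \eqref{eq:gpe} when $\norm{x}=1$. The \emph{perturbed
problem} is \eqref{eq:gpe} with $H+E$ in place of $H$ and the same $b$.

\section{Preliminaries}\label{sec:prelims}

The facts in this section are standard; see \cite{cances,huang,zhang} for the
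first lemma. We include short proofs, since we also need them for reducible
matrices.

\begin{lemma}\label{lem:ground}
Let $H$ be symmetric. For an eigenpair $(\lambda,v)$ of \eqref{eq:gpe} with
$\norm{v}=1$, put $L=A(v)-\lambda I$. Then every unit vector $x$ satisfies
\begin{equation}\label{eq:energy}
  \En(x)-\En(v)=x\T Lx+\tfrac12\sum_i b_i(x_i^2-v_i^2)^2 .
\end{equation}
If $L\succeq0$, then $v$ is a ground state, and every ground state $x$ has
$|x|=|v|$ and eigenvalue $\lambda$. If $H$ is a Z-matrix, then $v>0$ implies
$L\succeq0$, and there is an eigenpair with $v\ge0$ and $L\succeq0$.
\end{lemma}

\begin{proof}
Expanding the square and using $\lambda=v\T Hv+q(v)$ gives \eqref{eq:energy}.
If $L\succeq0$, both terms on the right are nonnegative. They vanish only if
$|x|=|v|$ and $Lx=0$, and then $A(x)x=\lambda x$.

Let $H$ be a Z-matrix. If $v>0$, then $Lv=0$ gives
\[
  x\T Lx=-\sum_{i<j}H_{ij}v_iv_j\,(x_i/v_i-x_j/v_j)^2\ge0 .
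\]
Since $\En(|x|)\le\En(x)$, there is a nonnegative ground state. If all
off-diagonal entries of $H$ are negative, \eqref{eq:gpe} shows that it has no
zero entry, so $L\succeq0$. For a general Z-matrix, apply this to
$H-t\one\one\T$ and take a convergent subsequence of eigenpairs as
$t\downarrow0$.
\end{proof}

From now on $H$ is a symmetric Z-matrix, $(\lambda,v)$ is its ground state
eigenpair with $v\ge0$, and $L=A(v)-\lambda I\succeq0$. The first part of the
next lemma is the discrete form of Kato's inequality \cite{kato}.

\begin{lemma}\label{lem:kato}
For all $\mu\in\R$ and $x,y\in\R^n$, we have $r(\mu,|x|)\le|r(\mu,x)|$ and
$y_+\T Ly\ge0$.
\end{lemma}

\begin{proof}
Choose $\sigma_i\in\{\pm1\}$ with $\sigma_ix_i=|x_i|$. Since
$H_{ij}|x_j|\le\sigma_iH_{ij}x_j$ for $j\ne i$, we have
$r_i(\mu,|x|)\le\sigma_ir_i(\mu,x)$. Next, write $y=y_+-y_-$. The vectors $y_+$
and $y_-$ are nonnegative with disjoint supports, so $y_+\T Ly_-\le0$, while
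$y_+\T Ly_+\ge0$.
\end{proof}

\section{Conditioning}\label{sec:cond}

We first show that the condition number of $\lambda$ is unbounded on our
problem class. We then derive bounds that do not involve it.

\subsection{Eigenvalue condition number}

Let $J$ be the Jacobian of $x\mapsto A(x)x$ at $v$. If $\lambda$ is a simple
eigenvalue of $J$ with left eigenvector $u$, its absolute condition number
under symmetric perturbations of $H$, measured in the spectral norm, is
$\kappa=\norm{u}/|u\T v|$; see \cite[Section~3.1]{source}.

\begin{theorem}\label{thm:kappa}
Suppose that the second smallest eigenvalue $\delta$ of $L$ is positive. Then
$\lambda$ is a simple eigenvalue of $J$, and
\[
  \kappa^2\le1+\frac{\gamma}{2\delta}.
\]
For all $\gamma,\delta>0$, this bound is approached by problems with $n=2$.
\end{theorem}

\begin{proof}
With $W=\diag(b_iv_i^2)$ and $P=I-vv\T$, differentiation gives
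$J-\lambda I=L+2WP$. This matrix annihilates $v$, and its compression
$P(L+2W)P$ to $v^\perp$ is positive definite. Hence $\lambda$ is simple, and we
may write $u=v+y$ with $y\perp v$ and $Ly+2PW(v+y)=0$. Multiplying by $y\T$
yields
\[
  \delta\norm{y}^2\le y\T Ly
  =\tfrac12v\T Wv-2(y+\tfrac12v)\T W(y+\tfrac12v)\le\tfrac12\gamma ,
\]
and the bound follows from $\kappa^2=1+\norm{y}^2$.

For the last claim, take the positive unit vector $v=(c,s)\T$ with
$s^2/c^2=\delta/(2\gamma)$, and let $w=(-s,c)\T$. Choose $b>0$ with
$b_1c^4+b_2s^4=\gamma$, and put $H=\delta ww\T-W$, so that $\lambda=0$ and
$L=\delta ww\T$. Then $y=aw$ with $a=-2w\T Wv/(\delta+2w\T Ww)$. As $b_2\to0$
we have $W\to\diag(\gamma/c^2,0)$, and therefore $a^2\to\gamma/(2\delta)$.
\end{proof}

\subsection{A residual bound}

We begin by estimating the function $\Phi$ in \eqref{eq:Phi}.

\begin{lemma}\label{lem:Phi}
For $\Delta,\gamma>0$ we have $\Phi(\Delta,\gamma)\ge\Delta^3/(\gamma+\Delta)$.
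If $\Delta\le\gamma$, then $\Phi(\Delta,\gamma)<\Delta^3/\gamma$. Every
minimizer $s$ in \eqref{eq:Phi} satisfies $0<s<1$ and $\gamma s\le\Delta$.
\end{lemma}

\begin{proof}
Write the function to be minimized as $\varphi(s)=\Delta^2((1-s)a^2+s)$, where
$a=1-\gamma s/\Delta$, and put $s_0=\Delta/(\gamma+\Delta)$. The first claim is
$\varphi(s)\ge\Delta^2s_0$, which is clear for $s\ge s_0$. For $s<s_0$ we have
$a\ge s_0$ and $(1-s)a\ge1-s/s_0$, so $(1-s)a^2\ge s_0-s$.

If $\Delta\le\gamma$, then $\varphi(\Delta/\gamma)=\Delta^3/\gamma$ and
$\varphi'(\Delta/\gamma)=\Delta^2>0$, which gives the second claim. Minimizers
are interior because $\varphi(0)=\varphi(1)$ and $\varphi'(0)<0$. Finally,
$\Delta/\gamma<s\le1$ implies $\varphi(s)\ge s\Delta^2>\varphi(\Delta/\gamma)$.
\end{proof}

The following theorem is the central estimate of the article. Its proof uses
the test vector of the weak comparison principle, with a free parameter that we
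then optimize.

\begin{theorem}\label{thm:residual}
Let $\mu=\lambda-\Delta$ with $\Delta>0$, let $x$ be a unit vector, and let
$\eps\ge\norm{r(\mu,|x|)_+}$. Then
\begin{equation}\label{eq:res1}
  \eps^2\ge\Phi(\Delta,\gamma)
\end{equation}
and
\begin{equation}\label{eq:res2}
  \Delta\le\eps+\bigl(\min\{\gamma,q(x)\}\,\eps^2\bigr)^{1/3}.
\end{equation}
In particular, both inequalities hold for every $\eps\ge\norm{r(\mu,x)}$.
\end{theorem}

\begin{proof}
The last statement follows from Lemma~\ref{lem:kato}. For the others we may
assume $x\ge0$. We have
\begin{equation}\label{eq:split}
  r(\mu,x)=Lx+\Delta x-b\circ(v^2-x^2)\circ x .
\end{equation}
For $\theta\in[0,1]$ let $z=(x-\theta v)_+$. By Lemma~\ref{lem:kato},
$z\T Lx=z\T L(x-\theta v)\ge0$. Moreover,
$2z_ix_i=z_i^2+(x_i^2-\theta^2v_i^2)_+$, so
$2z\T x\ge\norm{z}^2+1-\theta^2$. Multiplying \eqref{eq:split} by $z\T$
therefore gives
\[
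  \eps\norm{z}\ge\frac\Delta2\bigl(\norm{z}^2+1-\theta^2\bigr)-S(\theta),
  \qquad
  S(\theta):=\sum_ib_ix_i(x_i-\theta v_i)_+(v_i^2-x_i^2).
\]
Since $2\Delta\eps\norm{z}-\Delta^2\norm{z}^2\le\eps^2$, we conclude that
\begin{equation}\label{eq:key}
  \eps^2\ge\Delta^2(1-\theta^2)-2\Delta S(\theta),\qquad 0\le\theta\le1 .
\end{equation}
A term of $S(\theta)$ is positive only if $\theta v_i<x_i<v_i$. We estimate
these terms in two ways.

First, such a term equals $b_iv_i^4\,g_\theta(x_i/v_i)$, where
$g_\theta(c)=(c-\theta)c(1-c^2)$. For $0\le\theta<1$, this quartic has the real
zeros $-1,0,\theta,1$, so it has exactly one critical point $c(\theta)$ in
$(\theta,1)$. This point is the unique maximizer of $g_\theta$ on $[0,1]$.
Hence it depends continuously on $\theta$, and
$S(\theta)\le\gamma g_\theta(c(\theta))$. The function
\[
  \theta\mapsto\Delta\theta-\gamma c(\theta)\bigl(1-c(\theta)^2\bigr)
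\]
is negative at $0$ and tends to $\Delta$ as $\theta\to1$. Choose a zero
$\theta$, and put $c=c(\theta)$ and $s=1-c^2$, so that
$\Delta\theta=\gamma cs$. Then $S(\theta)\le(c-\theta)\Delta\theta$, and
\eqref{eq:key} gives
\[
  \eps^2\ge\Delta^2(1-2c\theta+\theta^2)
  =(c\Delta-\Delta\theta)^2+s\Delta^2
  =(1-s)(\Delta-\gamma s)^2+s\Delta^2 .
\]
This proves \eqref{eq:res1}, and in particular $\eps>0$.

For \eqref{eq:res2} we may assume $\eps<\Delta$. By \eqref{eq:res1} and
Lemma~\ref{lem:Phi},
\[
  \gamma\eps^2\ge\Delta(\Delta^2-\eps^2)\ge(\Delta-\eps)^3 .
\]
It remains to prove the same bound with $q(x)$ in place of $\gamma$. Put
$\sigma=\eps^2/\Delta^2$ and $\theta=1-\sigma$. A positive term of $S(\theta)$
equals $b_ix_i^4(1-\theta a)(a-1)(a+1)$ with $a=v_i/x_i\in(1,1/\theta)$. Here
$(1-\theta a)(a-1)\le\sigma^2/(4\theta)$ and $a+1\le2/\theta$, so
$S(\theta)\le q(x)\sigma^2/(2\theta^2)$. Since
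$1-\theta^2-\sigma=\sigma\theta$, inequality \eqref{eq:key} gives
$q(x)\sigma\ge\Delta\theta^3$. Thus
$q(x)\eps^2\ge(\Delta\theta)^3\ge(\Delta-\eps)^3$.
\end{proof}

\begin{remark}[A computable upper bound]
For every real $\mu$ and every unit vector $x$, inequality \eqref{eq:res2}
gives
\[
  \lambda\le\mu+\norm{r(\mu,x)}+q(x)^{1/3}\norm{r(\mu,x)}^{2/3}.
\]
The right hand side costs one matrix--vector product and involves nothing about
the exact solution. There is no corresponding lower bound, since every excited
state has residual zero.
\end{remark}

\subsection{Perturbations of finite size}

We can now prove the upper bounds in Table~\ref{tab:weyl}. Part (iv) below is
the usual comparison principle, and we include it for contrast.

\begin{theorem}\label{thm:weyl}
Let $E$ be symmetric with $\norm{E}\le\eps$, and let $\tilde\lambda$ be the
eigenvalue of any ground state of the perturbed problem.
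\begin{enumerate}
\item[(i)] Every eigenvalue $\mu$ of the perturbed problem satisfies
  $\mu\ge\lambda-\eps-(\gamma\eps^2)^{1/3}$.
\item[(ii)] We have $\tilde\lambda\le\lambda+3\eps+2(\gamma\eps)^{1/2}$.
\item[(iii)] If $H+E$ is a Z-matrix, then
  $|\tilde\lambda-\lambda|\le\eps+(\gamma\eps^2)^{1/3}$.
\item[(iv)] If $E$ is diagonal, then $|\tilde\lambda-\lambda|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A unit eigenvector $x$ for $\mu$ has $r(\mu,x)=-Ex$. If $\mu<\lambda$,
apply \eqref{eq:res2}.

(ii) Let $x$ be the perturbed ground state, and put $\ell=x\T Lx\ge0$ and
$Q=\sum_ib_i(x_i^2-v_i^2)^2$. Comparing the perturbed energies of $x$ and $v$
and using \eqref{eq:energy}, we find $\ell+Q/2\le v\T Ev-x\T Ex$. In particular
$Q\le4\eps$. By the Cauchy--Schwarz inequality,
\begin{align*}
  \tilde\lambda-\lambda
  &=\ell+Q+x\T Ex+\sum_ib_iv_i^2(x_i^2-v_i^2)\\
  &\le2v\T Ev-x\T Ex+(\gamma Q)^{1/2}\le3\eps+2(\gamma\eps)^{1/2}.
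\end{align*}

(iii) By (i) we may assume $\tilde\lambda>\lambda$. The pair $(\lambda,v)$ has
residual $Ev$ in the perturbed problem. Apply \eqref{eq:res2} to that problem,
and use $q(v)=\gamma$.

(iv) Let $x\ge0$ be the perturbed ground state. If $x=v$, then
$Ev=(\tilde\lambda-\lambda)v$ and we are done. Otherwise $z=(x-v)_+\ne0$, so
$z\T x>0$. By \eqref{eq:split} and Lemma~\ref{lem:kato},
\[
  0=z\T\bigl(r(\tilde\lambda,x)+Ex\bigr)
  \ge(\lambda-\tilde\lambda-\eps)\,z\T x .
\]
Hence $\lambda-\tilde\lambda\le\eps$. Now exchange the two problems.
\end{proof}

\begin{remark}[Nonlocal interactions]
Convexity of the energy in the variables $x_i^2$ does not suffice for the
exponent $2/3$. Let $A(x)=H+(x\T Bx/x\T x)B$ with $H=\diag(0,-d)$,
$B=\diag(1,1+d)$ and $d>0$. On the unit circle, the energy
$x\T Hx+\frac12(x\T Bx)^2$ equals $\frac12+\frac12d^2x_2^4$, so $e_1$ is a
ground state, with eigenvalue $1$. After $\diag(0,-d^2)$ is added to $H$, the
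ground states are $\pm e_2$, with eigenvalue $1+d$. Here even a diagonal
perturbation produces a square root.
\end{remark}

\section{Backward error}\label{sec:back}

We now turn to the backward error of an approximate eigenvalue for which no
eigenvector is given.

\begin{definition}
The eigenvalue backward error of $\mu\in\R$ is
\[
  \eta(\mu)=\min\{\norm{E}\,:\,E=E\T,\ \mu\text{ is an eigenvalue of the
  perturbed problem}\}.
\]
\end{definition}

For a unit vector $x$, the least spectral norm of a symmetric $E$ with
$Ex=-r(\mu,x)$ is $\norm{r(\mu,x)}$; see \cite[Section~4]{source}. Hence
\begin{equation}\label{eq:eta}
  \eta(\mu)=\min_{\norm{x}=1}\norm{r(\mu,x)} .
\end{equation}
The framework of \cite{source} also allows perturbations of the coefficients
$b_ie_ie_i\T$ in \eqref{eq:gpe}. If these have a common weight $w$ and $H$ has
weight $w_0$, the formula given there is \eqref{eq:eta} divided by $w_0+w$,
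because the functions $x_i^2/x\T x$ sum to one. Our results therefore cover
that case as well.

\begin{corollary}\label{cor:eta}
Let $\Delta,\gamma>0$. The infimum of $\eta(\lambda-\Delta)^2$ over all
problems \eqref{eq:gpe} with a Z-matrix $H$ and interaction $\gamma$ is
$\Phi(\Delta,\gamma)$. The infimum is the same if $H-T_n$ is required to be
diagonal and all $b_i$ are required to be equal.
\end{corollary}

\begin{proof}
The lower bound is \eqref{eq:res1}. The matching examples are given in
Theorem~\ref{thm:sharp} below.
\end{proof}

\subsection{A computable expression below the ground state eigenvalue}

The minimization in \eqref{eq:eta} is not convex. It becomes convex if we
discard the negative entries of the residual and use the density $\rho=x^2$ as
the variable. The next theorem shows that nothing is lost in doing so when
$\mu\le\lambda$. Let $\Sigma=\{\rho\in\R^n:\rho\ge0,\ \one\T\rho=1\}$.

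\begin{theorem}\label{thm:convex}
The function $F_\mu(\rho)=\norm{r(\mu,\sqrt\rho)_+}^2$ is convex on $\Sigma$,
and
\[
  \min_{\rho\in\Sigma}F_\mu(\rho)=
  \begin{cases}\eta(\mu)^2,&\mu\le\lambda,\\ 0,&\mu\ge\lambda.\end{cases}
\]
For rational $H$, $b$ and $\mu\le\lambda$, one can compute $\eta(\mu)$ with
error at most $2^{-k}$ in time polynomial in $k$ and the length of the input.
\end{theorem}

\begin{proof}
For $\rho>0$ we have $F_\mu(\rho)=\sum_iG_i(\rho)_+^2/\rho_i$, where
\[
  G_i(\rho)=(H_{ii}-\mu)\rho_i+b_i\rho_i^2
  +\sum_{j\ne i}H_{ij}\sqrt{\rho_i\rho_j}.
\]
Each $G_i$ is convex, since the geometric mean is concave and $H_{ij}\le0$. The
function $(g,t)\mapsto g_+^2/t$ is convex for $t>0$ and nondecreasing in $g$.
Thus $F_\mu$ is convex for $\rho>0$, and by continuity on all of $\Sigma$.

If $\mu\ge\lambda$, then $r(\mu,v)=(\lambda-\mu)v\le0$, so the minimum is zero.
Also $\eta(\lambda)=0$. Let now $\mu<\lambda$, let $x$ minimize
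$\norm{r(\mu,x)_+}$ over the nonnegative unit vectors, and call the minimum
$\nu$. Then $\nu\le\eta(\mu)$ by Lemma~\ref{lem:kato}, and $\nu>0$ by
\eqref{eq:res1}.

Suppose that $r_i(\mu,x)<0$ for some $i$. A small increase of $x_i$ keeps $r_i$
negative and increases no other entry of $r$. This gives $y\ge0$ with
$\norm{y}>1$ and $\norm{r(\mu,y)_+}\le\nu$. With $t=1/\norm{y}<1$,
\[
  r(\mu,ty)=t\,r(\mu,y)-t(1-t^2)\,b\circ y^3\le t\,r(\mu,y).
\]
Hence $\norm{r(\mu,ty)_+}\le t\nu<\nu$, a contradiction. So $r(\mu,x)\ge0$, and
$\eta(\mu)\le\norm{r(\mu,x)}=\nu$.

For the last claim we use the following fact \cite[Section~4.3]{gls}: weak
linear optimization over a convex body takes oracle-polynomial time if one is
given a weak membership oracle, a ball inside the body and a ball containing
it. The number $M=(\sum_{i,j}|H_{ij}|+|\mu|+\max_ib_i)^2$ bounds $F_\mu$ on
$\Sigma$. The convex body
\[
  \{(\rho_1,\dots,\rho_{n-1},t)\,:\,\rho\in\Sigma,\ F_\mu(\rho)\le t\le M+2\}
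\]
contains the ball of radius $n^{-2}$ about $(1/n,\dots,1/n,M+1)$ and lies in
the ball of radius $M+3$ about the origin. Weak membership is decided by
testing $\rho\in\Sigma$ exactly and evaluating $F_\mu(\rho)$ to the required
precision. It remains to minimize $t$ with error at most $4^{-k-1}$ and to take
a square root.
\end{proof}

\subsection{Hardness above the ground state eigenvalue}

Unless $\mathrm P=\mathrm{NP}$, the polynomial time statement in
Theorem~\ref{thm:convex} does not extend even slightly beyond $\lambda$. After
a shift of $H$ we may take $\mu=0$.

\begin{theorem}\label{thm:hard}
Consider problems \eqref{eq:gpe} with an integer Z-matrix $H$ and
$b=\beta\one$, where $\beta$ is a positive integer.
\begin{enumerate}
\item[(i)] For every integer $p\ge1$ there is a constant $c$ such that it is
  NP-hard to distinguish $\eta(0)=0$ from $\eta(0)\ge n^{-c}$, even if all data
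  are bounded by $n^c$ in modulus and $\lambda\le0\le\lambda+n^{-p}\gamma$.
\item[(ii)] For data given in binary, it is NP-hard to compute a number between
  $\eta(0)$ and $2^n\eta(0)$, even if $H-T_n$ is diagonal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Given $m$ triples of variables, with repetitions allowed, it is NP-complete
to decide whether values $\pm1$ can be assigned so that no triple is constant
\cite[Problem~SP4]{garey}. A triple $(s_i,s_j,s_k)$ is nonconstant exactly when
$s_i+s_j+s_k+s'=0$ for some $s'\in\{\pm1\}$. We introduce a new variable $s'$
for each triple. The question becomes whether $Cs=0$ has a solution
$s\in\{\pm1\}^N$, where $C=[\,C_0\ \ I_m\,]$ is a nonnegative integer matrix
with all row sums equal to $4$. Note that $CC\T\succeq I$,
$\norm{C}^2\le16N$, and $C\T C\one\le16N\one$. Put
\[
  n=N+1,\qquad \tau=8N,\qquad M=130\,n^{p+3},\qquad \beta=M+N,
\]
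\[
  H=\begin{bmatrix}-M&0\\0&-I-\tau C\T C\end{bmatrix}.
\]
Write a unit vector as $x=\beta^{-1/2}(y_0,y)$, with $y\in\R^N$. Then
\[
  \sqrt\beta\,r(0,x)=\bigl(y_0(y_0^2-M),\ f\bigr),\qquad
  f=y\circ d-\tau C\T Cy,\qquad d=y^2-\one .
\]
If $Cs=0$ with $s\in\{\pm1\}^N$, then $(y_0,y)=(\sqrt M,s)$ shows that
$\eta(0)=0$.

Conversely, suppose that $\sqrt\beta\,\norm{r(0,x)}\le\xi:=1/(100\sqrt N)$, and
let $S=\norm{y}^2$. If $S\ge1$, then
\[
  S^2/N-(1+128N^2)S\le y\T f\le S .
\]
In all cases, therefore, $S\le130N^3\le M$. It follows that $y_0^2=M+N-S\ge1$,
so $|N-S|=|y_0^2-M|\le\xi$ and $S\le2N$. The identity
$y\T f=\norm{d}^2+S-N-\tau\norm{Cy}^2$ now gives
\[
  \norm{d}^2\le\tau\norm{Cy}^2+\xi(1+\sqrt{2N})\le\tau\norm{Cy}^2+0.025 .
\]
On the other hand,
$\tau\norm{Cy}\le\tau\norm{C\T Cy}\le\sqrt{2N}\,\norm{d}+\xi$, so
\[
  \tau\norm{Cy}^2\le\frac{4N\norm{d}^2+2\xi^2}{8N}
  \le\tfrac12\norm{d}^2+0.001 .
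\]
Together these inequalities yield $\norm{d}<1/4$ and $\norm{Cy}<1$. The vector
$s=\sign(y)$ satisfies $|s_i-y_i|\le|d_i|<1/4$. The entries of $Cs$ are thus
even integers of modulus less than $2$, and $Cs=0$. Consequently
$\eta(0)>\xi/\sqrt\beta$ for unsolvable instances. Both this bound and the size
of the data are polynomial in $n$, as required.

It remains to locate $\lambda$. For $x=\beta^{-1/2}(\sqrt M,\one)>0$ we have
$r(0,x)=-Dx$, where $D$ is diagonal with entries in $[0,128N^2]$. Since
$r(0,x)_+=0$, inequality \eqref{eq:res1} excludes $\lambda>0$. By
Lemma~\ref{lem:ground}, $x$ is a ground state for $H+D$, with eigenvalue $0$.
Theorem~\ref{thm:weyl}(iv) gives $\lambda\ge-128N^2$. Finally,
$\gamma\ge\beta/n$, so $n^{-p}\gamma\ge130n^2$.

(ii) It is NP-complete to decide whether some subset of the positive integers
$a_1,\dots,a_n$ has a given sum $t\ge1$ \cite[Problem~SP13]{garey}. First take
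$H=-\diag(a_i)$ and $\beta=t$. For a unit vector $x$ and $y=\sqrt t\,x$, we have
$r_i(0,x)=t^{-1/2}y_i(y_i^2-a_i)$. If a subset exists, then $\eta(0)=0$. If none
exists, some $y_i^2$ has distance at least $1/n$ from both $0$ and $a_i$, since
otherwise rounding would produce a subset with sum $t$. In that case
$\eta(0)\ge n^{-3/2}t^{-1/2}$.

Now multiply $H$ and $\beta$ by $2^{n+3}n^2t$, and add $T_n$ to $H$. As
$\norm{T_n}\le4$, we obtain $\eta(0)\le4$ in the first case and
$\eta(0)\ge2^{n+3}-4>4\cdot2^n$ in the second.
\end{proof}

\section{Extremal examples}\label{sec:examples}

Up to a positive factor, the problems with $H=T_n+V$, $V$ diagonal, and
$b=\beta\one$ are the finite difference discretizations of the one-dimensional
GPE. The inequalities in Theorems~\ref{thm:residual} and~\ref{thm:weyl} are
invariant under such a scaling. Both of the following constructions start from
problems of this form.

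\subsection{Transfer of mass to an empty well}\label{sec:well}

The first example consists of a narrow well that holds almost all the mass, a
high barrier, and a wide well whose bottom lies almost at the level $\lambda$.
The perturbation couples the two wells and moves a fraction $s$ of the mass
into the wide one. This fraction is the variable in \eqref{eq:Phi}.

\begin{theorem}\label{thm:sharp}
Let $\Delta,\gamma,\xi>0$. There is a problem with $H-T_n$ diagonal,
$b=\beta\one$ and interaction $\gamma$, and a symmetric $E$, such that $H+E$ is
a Z-matrix,
\[
  \tilde\lambda=\lambda-\Delta,\qquad\text{and}\qquad
  \norm{E}\le\Phi(\Delta,\gamma)^{1/2}+\xi .
\]
\end{theorem}

\begin{proof}
Let $s$ be a minimizer in \eqref{eq:Phi}, let $n=k+2$ with $k\ge2$, and let
$t>0$. Put $a=\sqrt{1-s}$ and $c=\sqrt{s/k}$. Let $v$ and $x$ be the
normalizations of
\[
  \hat v=\bigl(1,\ t^2(1+t),\ t,\dots,t\bigr)\T,\qquad
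  \hat x=\Bigl(a,\ \frac{a+c}{t^{-2}+\Delta},\ c,\dots,c\Bigr)\T .
\]
Let $L$ have the off-diagonal entries of $T_n$ and the diagonal
\[
  \bigl(t^2(1+t),\ t^{-2},\ 1+t(1+t),\ 2,\dots,2,\ 1\bigr),
\]
so that $Lv=0$. Set $\beta=\gamma/\sum_iv_i^4$ and $H=L-\beta\diag(v_i^2)$. By
Lemma~\ref{lem:ground}, $v$ is a ground state, with $\lambda=0$ and
$q(v)=\gamma$. As $t\to0$ we have $v\to e_1$, $\beta\to\gamma$,
$\norm{\hat x}\to1$, and
\begin{equation}\label{eq:ratios}
  \frac{r_i(-\Delta,x)}{x_i}
  =\frac{(L\hat x)_i}{\hat x_i}+\Delta+\beta(x_i^2-v_i^2)
  \ \longrightarrow\
  \begin{cases}
    \Delta-\gamma s,&i=1,\\ 0,&i=2,\\ \Delta+\gamma s/k,&i\ge3 .
  \end{cases}
\end{equation}

Let $u=k^{-1/2}(0,0,1,\dots,1)\T$ and $\Pi=\diag(0,0,1,\dots,1)$, and write
$\Phi=\Phi(\Delta,\gamma)$. Since $\gamma s\le\Delta$ by Lemma~\ref{lem:Phi},
there are angles $\alpha,\omega\in[0,\pi/2]$ with
\[
  (a,\sqrt s)=(\cos\alpha,\sin\alpha),\qquad
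  \bigl((\Delta-\gamma s)a,\ \Delta\sqrt s\bigr)
  =\sqrt\Phi\,(\cos\omega,\sin\omega).
\]
Define
\[
  G=\sqrt\Phi\,\bigl[\cos(\alpha+\omega)(e_1e_1\T-\Pi)
  +\sin(\alpha+\omega)(e_1u\T+ue_1\T)\bigr].
\]
The off-diagonal entries of $G$ are nonnegative, and $Ge_2=0$. On the plane
spanned by $e_1$ and $u$, the matrix $G/\sqrt\Phi$ is the reflection that
exchanges the directions with angles $\alpha$ and $\omega$. On the orthogonal
complement of $e_1,e_2,u$, it is multiplication by $-\cos(\alpha+\omega)$.
Hence $\norm{G}=\sqrt\Phi$, and $(Gx)_i/x_i$ equals $\Delta-\gamma s$ for
$i=1$, zero for $i=2$, and $\Delta$ for $i\ge3$.

Let $D$ be the diagonal matrix with $Dx=r(-\Delta,x)-Gx$, and put $E=-G-D$.
Then $H+E$ is a Z-matrix, and $x>0$ is an eigenvector of the perturbed problem
with eigenvalue $-\Delta$. Lemma~\ref{lem:ground} gives
$\tilde\lambda=-\Delta$. By \eqref{eq:ratios}, $\norm{D}\to\gamma s/k$ as
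$t\to0$. Choosing first $k$ large and then $t$ small gives $\norm{D}\le\xi$.
\end{proof}

Given $0<\eps\le\gamma$, take $\Delta=(\gamma\eps^2)^{1/3}$. Then
$\Phi(\Delta,\gamma)<\eps^2$ by Lemma~\ref{lem:Phi}, so the theorem provides an
example with
\[
  \norm{E}\le\eps,\qquad \lambda-\tilde\lambda=(\gamma\eps^2)^{1/3}.
\]
Letting $\eps/\gamma\to0$ shows that neither the exponent nor the constant of
the term $(\gamma\eps^2)^{1/3}$ in Theorem~\ref{thm:weyl}(i) and (iii) can be
improved.

Exchanging $H$ and $H+E$ turns the decrease into an increase. The interaction
is then $q(x)$, which tends to $\gamma((1-s)^2+s^2/k)$ as $t\to0$. Since
$s\le\Delta/\gamma$, this is $\gamma(1+o(1))$ as $\eps/\gamma\to0$. Thus part
(iii) is sharp to leading order in both directions.

\subsection{Formation of a node}\label{sec:node}

A perturbation that violates the sign condition can make the ground state
change sign. Three grid points suffice for this to produce a square root.

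\begin{theorem}\label{thm:node}
There are problems with $n=3$, $b=2\cdot\one$ and a tridiagonal Z-matrix $H$,
and symmetric perturbations $E$, such that $\eps=\norm{E}$ takes every
sufficiently small positive value, $\gamma\to1$ as $\eps\to0$, and every
perturbed ground state has an eigenvalue
\[
  \tilde\lambda\ge\lambda+(\gamma\eps/6)^{1/2}.
\]
\end{theorem}

\begin{proof}
For $0<s\le1/3$ put $\eps=6s^2/(1-s)$, $t=\sqrt{3s\eps}$, and
\[
  H=\begin{bmatrix}0&-t&0\\-t&1+3s-\eps&-t\\0&-t&0\end{bmatrix},\qquad
  E=\begin{bmatrix}0&0&\eps\\0&0&0\\\eps&0&0\end{bmatrix}.
\]
Let $v=(a,\sqrt s,a)\T$ with $a=\sqrt{(1-s)/2}$. From $t\sqrt s/a=\eps$ and
$ta/\sqrt s=3s$ we get $A(v)v=(1-s-\eps)v$. Since $v>0$, it is a ground state,
and
\[
  \lambda=1-s-\eps,\qquad \gamma=(1-s)^2+2s^2\le1-s .
\]
For $x=(1,0,-1)\T/\sqrt2$ we have
\[
  A(x)+E-(1-\eps)I=
  \begin{bmatrix}\eps&-t&\eps\\-t&3s&-t\\\eps&-t&\eps\end{bmatrix}=ww\T,
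  \qquad w=(\sqrt\eps,-\sqrt{3s},\sqrt\eps)\T ,
\]
and $w\T x=0$. By Lemma~\ref{lem:ground}, every perturbed ground state has the
eigenvalue $\tilde\lambda=1-\eps$. Hence
$\tilde\lambda-\lambda=s=((1-s)\eps/6)^{1/2}\ge(\gamma\eps/6)^{1/2}$.
\end{proof}

The exponent in Theorem~\ref{thm:weyl}(ii) is therefore optimal. Together with
$E=\pm\eps I$, the two examples account for all entries of
Table~\ref{tab:weyl}.

\section{Conclusions and outlook}\label{sec:conc}

For the repulsive discrete GPE with a Z-matrix, the first order theory of
\cite{source} for the ground state eigenvalue extends to perturbations of any
size, with bounds that depend on the problem only through $\gamma$. These
bounds cannot be linear in general. The optimal exponent is $2/3$ when the sign
condition is preserved, and $1/2$ for arbitrary symmetric perturbations. The
intractability of the eigenvalue backward error suspected in \cite{source}
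occurs already in this class, but it occurs only above the ground state
eigenvalue.

We have not determined the best constant in the square root bound, for which
Table~\ref{tab:weyl} leaves the interval $[6^{-1/2},2]$. The examples in
Section~\ref{sec:well} use high barriers and potentials that vary on the scale
of the grid, so better bounds may hold for convex traps. Finally, the two parts
of Theorem~\ref{thm:hard} use different instances. We do not know whether small
data, closeness to $\lambda$ and a finite difference structure can be imposed
at the same time.

\end{document}
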